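\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent{\bf\large #1}\par\smallskip}
\newcommand{\step}[1]{\par\medskip\noindent{\sf #1}\par\noindent}

\title{The Sign and the Strength of Pro-cyclicality\\ under Light and Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

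\begin{document}
\maketitle

\begin{abstract}
\noindent
The pro-cyclicality of a historical risk estimator is measured by the correlation $\rho_n$ between the realized volatility of order $r$ on a window of length $n$ and the log-ratio of the next risk estimate to the current one. Br\"autigam and Kratz found the Gaussian limit of this pair for geometrically mixing augmented GARCH processes with more than $2r$ moments. We study $\rho_n$ itself, for Value-at-Risk (VaR), Expected Shortfall (ES) and the quantile-based expectile estimator, with $\max(r,2)$ moments and no mixing.

We show that $\rho_n$ converges to the Gaussian correlation if the $2r$-th moment is finite, and to zero otherwise. The limit can be positive, contrary to what was stated earlier. For symmetric innovations and monotone volatility, leverage included, we prove that $\rho_n<0$ for all large $n$, with or without the $2r$-th moment. For power tails we find the exact order of $\rho_n$. VaR and ES have the same order if and only if the tail index exceeds $r+1$.

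\bigskip\noindent
\emph{AMS classification}: 60F05; 60E15; 62H20; 62M10; 62P05
\end{abstract}

\tableofcontents

\section{Introduction and Notation}

Capital requirements are commonly derived from a risk measure estimated on recent losses. Such an estimate is pro-cyclical if it tends to be too high after a volatile period and too low after a calm one. Br\"autigam, Dacorogna and Kratz \cite{BDK19} quantified this by the correlation between one year's realized volatility and the log-ratio of the next year's VaR estimate to the current one. They found it clearly negative on eleven stock indices.

Br\"autigam and Kratz \cite{BK20}, building on \cite{BK19a,BK19b}, gave the theoretical counterpart. Their main theorem says that the log-ratio and the $r$-th absolute centred sample moment are jointly asymptotically normal, with correlation
\begin{equation}\label{eq:old}
-\frac{\sgn(\zeta)}{\sqrt2}\,\frac{\Gamma_{12}}{\sqrt{\Gamma_{11}\Gamma_{22}}}.
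\end{equation}
Here $\zeta$ is the risk measure and $\Gamma$ the asymptotic covariance matrix of the risk and dispersion estimators. For augmented GARCH processes the theorem assumes geometric strong mixing and more than $2r$ moments. The programme is continued in \cite{BDK23,BK23}, and \cite{BK21} extends the underlying functional CLT to near-epoch dependent processes. To our knowledge, all results in this line rest on joint asymptotic normality and need a finite $2r$-th moment.

This leaves three questions. First, is the correlation negative? In \cite{BK20} this is obtained by replacing $\sgn(\zeta)\Gamma_{12}$ with $|\Gamma_{12}|$, a step which we show to be false in general. Second, does the correlation of the two statistics converge to that of their limit law? Third, what happens when the $2r$-th moment is infinite? For the sample variance this means an infinite fourth moment, which is common in models for financial returns.

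We answer these questions assuming only that the variance and the dispersion measure are finite. Theorem~\ref{thm:limit} gives the limit of the correlation and shows that it vanishes when the $2r$-th moment is infinite. Theorem~\ref{thm:sign} proves strict negativity for the usual GARCH models, also when the limit vanishes. Theorem~\ref{thm:rate} gives the exact order of the correlation in that case. The last two results concern a dependence too weak to appear in the limit, so we estimate covariances directly, one innovation at a time.

Several tools are borrowed. We use the coupling coefficients of Wu \cite{Wu05} and the correlation inequality of Harris \cite{Harris60} and Esary, Proschan and Walkup \cite{EPW67}. Association of the squares of a GARCH(1,1) process was used, for other purposes, by Taberner-Ortiz and Denker \cite{TD26}. Our bound on the spacings of order statistics adapts the classical bound on the total influence of a monotone Boolean function (see \cite[Chapter 2]{OD14}).

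The rest of this section fixes the framework. The results are stated in Section~\ref{sec:results} and applied in Section~\ref{sec:appl}. Section~\ref{sec:concl} concludes, and the proofs are in the Appendix.

\head{Notation}

Let $(X_t)_{t\in\Z}$ be a stationary sequence of losses with distribution function $F$ and quantiles $q(p)$. The order statistics of $X_1,\dots,X_n$ are $X_{(1)}\le\dots\le X_{(n)}$, their mean is $\bar X_n$, and $\bar\phi_n=n^{-1}\sum_{t=1}^n\phi(X_t)$ for a function $\phi$. For a real $r\ge1$, put
\[
m=\E|X_0|^r,\qquad \hat m_n=\frac1n\sum_{t=1}^n|X_t-\bar X_n|^r,\qquad V_n=\hat m_n^{1/r}.
\]
The realized volatility $V_n$ is the sample mean absolute deviation (MAD) for $r=1$ and the sample standard deviation for $r=2$. We write $\|\cdot\|_\nu$ for the $L^\nu$-norm and $\sd$ for the standard deviation. The relation $a_n\asymp b_n$ means that $a_n/b_n$ eventually stays between two positive constants.

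\head{Family of Processes Considered}

Let $(\epsilon_t)$ be iid with mean $0$ and variance $1$. An augmented GARCH process, with $d$ the larger of its two orders, is given by
\[
X_t=\sigma_t\epsilon_t,\qquad H_t=\Lambda(\sigma_t^2),\qquad
H_t=\sum_{i=1}^d\big(g_i(\epsilon_{t-i})+c_i(\epsilon_{t-i})H_{t-i}\big).
\]
We take the stationary solution obtained by iterating the recursion, that is, the series \eqref{eq:series}. One of the following is assumed.
\begin{itemize}
\item[(Pol)] $\Lambda(x)=x^\delta$ with $\delta>0$, all $g_i,c_i$ are non-negative, and the series converges almost surely.
\item[(Exp)] $\Lambda=\log$, $\sup_x\sum_i|c_i(x)|<1$, and $\E e^{\lambda|g_i(\epsilon_0)|}<\infty$ for all $\lambda$ and $i$.
\end{itemize}
Constant volatility gives the iid model. For the sign of the correlation we also use the following condition.
\begin{itemize}
\item[(S)] The law of $\epsilon_0$ is symmetric. The values $g_i(\tau x)$ and $c_i(\tau x)$ are non-decreasing in $x\ge0$ and in $\tau\in\{-1,1\}$. In case (Exp), moreover, $c_i\ge0$, and either all $g_i\ge0$ or all $c_i$ are constant.
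\end{itemize}
Thus larger shocks raise volatility more, and a loss raises it at least as much as a gain of the same size. With symmetric innovations, (S) holds for GARCH models of every order. It also holds for the GJR, threshold, asymmetric power and exponential versions with the usual direction of leverage and a response that increases with the size of the shock.

\head{Risk Measures}

The four estimators of \cite{BK20} are of two types. We list the estimator $\hat\zeta_n$, its target $\zeta$ and its influence function $f$. \emph{Type Q} is an average of sample quantiles at fixed levels $p_1,\dots,p_l\in(0,1)$:
\[
\hat\zeta_n=\frac1l\sum_{i=1}^lX_{(\lceil np_i\rceil)},\qquad
\zeta=\frac1l\sum_{i=1}^lq(p_i),\qquad
f(x)=\frac1l\sum_{i=1}^l\frac{\one_{\{x>q(p_i)\}}}{F'(q(p_i))}.
\]
This covers VaR, the discretized ES, and the expectile estimator of \cite{BK20}, which is a sample quantile at a transformed level. \emph{Type E} is the historical ES at a level $p\in(0,1)$. With $k_n=n-\lceil np\rceil+1$,
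\[
\hat\zeta_n=\frac1{k_n}\sum_{j=\lceil np\rceil}^nX_{(j)},\qquad
\zeta=q(p)+\E f(X_0),\qquad f(x)=\frac{(x-q(p))^+}{1-p}.
\]
Without ties this is the ES estimator of \cite{BK20}, up to a deterministic factor $1+O(1/n)$. We call $q(p_1),\dots,q(p_l)$, respectively $q(p)$, the \emph{quantiles involved}.

\head{Setup of Statistical Framework}

The following two conditions are assumed throughout.
\begin{itemize}
\item[(M)] $\E|X_0|^{\max(r,2)}<\infty$. If $r=1$, also $\PP(X_0=0)=0$.
\item[(D)] $F$ has a positive derivative at each quantile involved, and $\zeta\neq0$.
\end{itemize}
Let $\hat\zeta_n'$ be the estimator computed on $X_{n+1},\dots,X_{2n}$. Since $\log|\hat\zeta_n|$ need not be integrable, we fix any $\eta\in(0,|\zeta|)$ and put $\ell(x)=\log\max(|x|,\eta)$. Define
\[
R_n=\ell(\hat\zeta_n),\qquad R_n'=\ell(\hat\zeta'_n),\qquad L_n=R_n'-R_n,\qquad \rho_n=\Cor(L_n,V_n).
\]
With probability tending to one, $L_n=\log|\hat\zeta_n'/\hat\zeta_n|$. No limit or rate below depends on $\eta$. Note that $\rho_n$ is the actual correlation at window length $n$, which a long record of data estimates.

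Finally, put $\gamma(x)=|x|^r$, $b=\E[|X_0|^{r-1}\sgn X_0]$ and $\gamma_*(x)=|x|^r-rbx$. Whenever the series make sense, let
\[
\Gamma(\phi,\psi)=\sum_{j\in\Z}\Cov(\phi(X_0),\psi(X_j)),\qquad
\Gamma_{11}=\Gamma(f,f),\quad\Gamma_{12}=\Gamma(f,\gamma_*),\quad\Gamma_{22}=\Gamma(\gamma_*,\gamma_*).
\]

\section{Results on Pro-cyclicality}\label{sec:results}

\subsection{Considering general augmented GARCH models}

The first result needs neither symmetry nor monotonicity.

\begin{theorem}\label{thm:limit}
We have $n\Var(L_n)\to2\Gamma_{11}/\zeta^2<\infty$.
\begin{enumerate}
\item[(i)] If $\E|X_0|^{2r}<\infty$, then
\[
\sqrt n\begin{pmatrix}L_n\\ \hat m_n-m\end{pmatrix}\overset{d}{\longrightarrow}
\mathcal N\left(0,\begin{pmatrix}2\Gamma_{11}/\zeta^2&-\Gamma_{12}/\zeta\\-\Gamma_{12}/\zeta&\Gamma_{22}\end{pmatrix}\right).
\]
If moreover $\Gamma_{11}\Gamma_{22}>0$, both $\rho_n$ and $\Cor(L_n,\hat m_n)$ converge to \eqref{eq:old}.
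\item[(ii)] If $\E|X_0|^{2r}=\infty$, then $n\Var(V_n)\to\infty$. If moreover $\Gamma_{11}>0$, then $\rho_n\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) is the regime of \cite{BK20}. Mixing, the extra moments and the higher-order smoothness of $F$ are removed. The norm conditions on the polynomial model are replaced by $\E|X_0|^{2r}<\infty$, which by (ii) is necessary for a non-zero limit. We read the bound on the $c_i$ in the exponential model of \cite{BK20} as uniform, and we keep the positivity of the density also for the ES.

The theorem also holds for $\mu+X_t$ whenever $\mu+\zeta\ne0$: replace $\ell$ by $\ell(\mu+\cdot)$ in the proof and $\zeta$ by $\mu+\zeta$ in the result. So iid samples with any mean are covered. For windows of length $n/2$, the matrix in (i) must be doubled. It then differs in its constants from the matrix printed in \cite{BK20}.
\end{remark}

The limit \eqref{eq:old} can be positive, see Section~\ref{sec:counter}. It is negative at high levels if the losses do not have a very light right tail.

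\begin{proposition}\label{prop:high}
Suppose that $\E|X_0|^{2r}<\infty$, that $F$ is Lipschitz, and that $\log\PP(X_0>x)=o(x^r)$ as $x\to\infty$. There is $x_0$ such that $\lim_n\rho_n<0$ whenever the quantiles involved exceed $x_0$.
\end{proposition}

\subsection{Considering models with monotone volatility}

Under (S) we obtain the sign at all levels above $1/2$, with no moment condition beyond (M).

\begin{theorem}\label{thm:sign}
Assume (S) and that the quantiles involved are positive. Then $\Gamma_{11}>0$, and the series $\Gamma_{12}=\sum_j\Cov(f(X_0),|X_j|^r)$ has non-negative terms and a sum in $(0,\infty]$.
\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{eq:sign}
\limsup_{n\to\infty}\,n\Cov(L_n,V_n)\le-\frac{m^{1/r-1}}{r\zeta}\,\Gamma_{12}.
\end{equation}
In particular $\rho_n<0$ for all large $n$. Moreover, $\lim_n\rho_n<0$ if and only if $\E|X_0|^{2r}<\infty$.
\item[(ii)] Suppose that $\E|X_0|^s<\infty$ for some $s>r$ (type Q), or for $s=r+1$ (type E). Then $\Gamma_{12}<\infty$, and $n\Cov(L_n,V_n)$ converges to the right side of \eqref{eq:sign}.
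\end{enumerate}
\end{theorem}

For VaR, the Gaussian covariance formula thus remains exact with about half of the moments needed for the CLT. For the ES the condition in (ii) is necessary: if $\E|X_0|^{r+1}=\infty$, the term $j=0$ of $\Gamma_{12}$ is infinite and $n\Cov(L_n,V_n)\to-\infty$.

\subsection{Considering heavy tails}

It remains to see how fast pro-cyclicality fades when the $2r$-th moment is infinite. Put
\[
M_n(a)=\E\big[\min(|X_0|,n^{1/r})^a\big].
\]

\begin{theorem}\label{thm:rate}
Assume (S) and that the quantiles involved are positive. Suppose that $\PP(|X_0|>x)\asymp x^{-\kappa}$ as $x\to\infty$, with $\max(r,2)<\kappa\le2r$. Then
\[
-\rho_n\asymp\frac1{\sqrt{M_n(2r)}}\quad\text{for type Q},\qquad
-\rho_n\asymp\frac{M_n(r+1)}{\sqrt{M_n(2r)}}\quad\text{for type E}.
\]
Explicitly, $-\rho_n$ has the following order.
\begin{center}
\begin{tabular}{lcc}
\toprule
Tail index&Type Q&Type E\\ \midrule
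$\kappa=2r$&$(\log n)^{-1/2}$&$(\log n)^{-1/2}$\\
$r+1<\kappa<2r$&$n^{\kappa/(2r)-1}$&$n^{\kappa/(2r)-1}$\\
$\kappa=r+1$&$n^{\kappa/(2r)-1}$&$n^{\kappa/(2r)-1}\log n$\\
$\kappa<r+1$&$n^{\kappa/(2r)-1}$&$n^{(2-\kappa)/(2r)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\section{Application}\label{sec:appl}

\subsection{Two counter-cyclical models}\label{sec:counter}

Take VaR and $r=2$, so that $b=0$. Both examples satisfy the assumptions of \cite{BK20}.

\paragraph{Skewed innovations.} Let $1-X_t$ be iid standard exponential and $p>1/e$. Then $\zeta=1+\log p>0$ and $\Var(X_0^2)=8$. Lack of memory gives $\Cov(\one_{\{X_0>\zeta\}},X_0^2)=-p\log^2p$. By Theorem~\ref{thm:limit},
\[
\lim_n\rho_n=\frac{\log^2p}{4}\sqrt{\frac p{1-p}}>0 .
\]

\paragraph{Reversed leverage.} Let $\epsilon_t$ be Gaussian and $\sigma_t^2=1+3\cdot\one_{\{\epsilon_{t-1}<0\}}$. The series $\Gamma(\one_{(x,\infty)},\gamma)$ reduces to the lags $-1,0,1$ and is continuous in $x$. At $x=0$ these terms are $0$, $0$ and $-3/4$. Hence $\lim_n\rho_n>0$ for $p$ slightly above $1/2$.

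So neither the symmetry nor the direction of the leverage can be dropped from (S).

\subsection{Comparing risk and dispersion measures}

Consider $\sigma_t^2=\alpha_0+\alpha_1X_{t-1}^2+\beta_1\sigma_{t-1}^2$ with Gaussian or standardized Student innovations, where $\alpha_0,\alpha_1>0$, $\beta_1\ge0$ and $\alpha_1+\beta_1<1$. Condition (S) holds and $F$ has a positive continuous density. It is known that $\PP(|X_0|>x)\sim cx^{-\kappa}$ with $c>0$, where $\kappa>2$ solves $\E(\alpha_1\epsilon_0^2+\beta_1)^{\kappa/2}=1$; see \cite{MS00}, and \cite{BDM02} for higher orders. Take any levels above $1/2$.

With the MAD, $\rho_n$ has a strictly negative limit for all these parameters. With the standard deviation, $\rho_n$ is eventually negative, but its limit is non-zero if and only if
\[
\alpha_1^2\,\E\epsilon_0^4+2\alpha_1\beta_1+\beta_1^2<1 .
\]
For $\kappa<4$ the correlation for VaR has order $n^{\kappa/4-1}$, so it fades faster as the tails get heavier. The ES behaves in the same way for $\kappa>3$. For $\kappa<3$ the trend reverses, the order being $n^{1/2-\kappa/4}$. An ES discretized at finitely many fixed levels is of type Q and misses this reversal.

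The same orders hold for iid Student losses with $\kappa$ degrees of freedom. For $\kappa=4$ both are $(\log n)^{-1/2}$. For $\kappa=3$ they are $n^{-1/4}$ for VaR and $n^{-1/4}\log n$ for the ES.

\section{Conclusion}\label{sec:concl}

Historical risk estimation is not pro-cyclical in every model. It is pro-cyclical on long windows under symmetric innovations and monotone volatility, as soon as the variance and the dispersion measure exist. The effect then survives in the limit exactly when the $2r$-th moment is finite. For power tails without this moment it fades at an explicit rate, which depends on the risk measure when $\kappa\le r+1$. We have not identified the constants in Theorem~\ref{thm:rate}, nor the window length from which $\rho_n$ is negative.

\section*{APPENDIX}

Appendix~\ref{app:A} gives the dependence bounds and the mean-square expansions of the estimators. Appendix~\ref{app:B} proves the results of Section~\ref{sec:results}. The constants $C,c>0$ and $\theta\in(0,1)$ may change from line to line, but do not depend on $n$ or on time indices. We always take $n$ large. A sequence is \emph{negligible} if each of its $L^\nu$-norms, $\nu<\infty$, decays faster than any power of $n$.

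\appendix
\section{Expansions of Risk and Dispersion Measure Estimators}\label{app:A}

\subsection{Dependence bounds}

Let $(\epsilon_t')$ be an independent copy of $(\epsilon_t)$. For $k\ge1$, the superscript $(k)$ means that $\epsilon_k$ is replaced by $\epsilon_k'$. The superscript $(0)$ means that \emph{all} $\epsilon_t$ with $t\le0$ are replaced. Let $\F_k=\sigma(\epsilon_t:t\le k)$, $\G_k=\sigma(\epsilon_t,\epsilon_t':t\le k)$ and $\E_k=\E[\,\cdot\,|\G_k]$.

\begin{lemma}\label{lem:contr}
There are $\G_k$-measurable variables $Y_k\ge1$, $k\ge0$, with the following properties. If $s\ge1$ and $\E|X_0|^s<\infty$, then $\sup_k\E Y_k^s<\infty$ and, for $t\ge k$,
\[
\E_k|X_t-X_t^{(k)}|^s\le C\theta^{t-k}Y_k^s,\qquad \E_k\big(|X_t|^s+|X_t^{(k)}|^s\big)\le CY_k^s .
\]
If $\PP(|X_0|>x)=O(x^{-\kappa})$, then $\sup_k\PP(Y_k>x)=O(x^{-\kappa})$.
\end{lemma}

\begin{proof}
Write the model as $H_{t+1}=W_{t,1}$, where
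\[
W_{t,i}=g_i(\epsilon_t)+c_i(\epsilon_t)W_{t-1,1}+W_{t-1,i+1}\quad(1\le i\le d),\qquad W_{t,d+1}=0.
\]
Thus $W_t=A_tW_{t-1}+B_t$, where the matrix $A_t$ and the vector $B_t$ depend on $\epsilon_t$ only, and
\begin{equation}\label{eq:series}
W_t=\sum_{j\ge0}A_t\cdots A_{t-j+1}B_{t-j}.
\end{equation}
For $t>k$ we have $W_{t-1}=\Pi W_k+\Xi$ and $W^{(k)}_{t-1}=\Pi W_k^{(k)}+\Xi$. Here $\Pi=A_{t-1}\cdots A_{k+1}$, and $\Xi$ is a partial sum of the series for $W_{t-1}$. The pair $(\Pi,\Xi)$, the variable $\epsilon_t$ and $\G_k$ are independent. Put $w=1+|W_k|+|W_k^{(k)}|$.

\step{Step 1: The polynomial case}
Let $\alpha=1/(2\delta)$ and $u=s\alpha$, so that $\sigma_t=H_t^\alpha$ and $\E H_0^u<\infty$. We may assume that $g_d(\epsilon_0)+c_d(\epsilon_0)$ is not a.s.\ zero. By (D), neither is $H_0$, and hence neither is $W_{0,d}$. Since $W_{t-d+i,d}\le W_{t,i}\le H_{t+i}$, we get $0<\E W_{0,i}^u<\infty$ for all $i$.

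We now use a moment version of the positivity argument of \cite{BP92}. The tail $A_0\cdots A_{1-j}W_{-j}$ of the series for $W_0$ has a finite $u$-th moment, which tends to zero by dominated convergence. All entries are non-negative, and the matrix product is independent of $W_{-j}$. So $\E\|A_0\cdots A_{1-j}\|^u$ is finite and tends to zero. Being submultiplicative, it is $O(\theta^j)$. As $0\le\Xi\le W_{t-1}$, it follows that
\[
\E_k|H_t-H_t^{(k)}|^u\le C\theta^{t-k}w^u,\qquad \E_k(H_t+H_t^{(k)})^u\le Cw^u .
\]
Apply H\"older's inequality to $|x^\alpha-y^\alpha|\le C|x-y|^{\min(\alpha,1)}(x+y)^{(\alpha-1)^+}$. This gives the two bounds with $Y_k=w^\alpha+|X_k|+|X_k^{(k)}|$, the case $t=k$ being trivial. The moment and tail bounds on $Y_k$ follow from $W_{k,i}^\alpha\le\sigma_{k+i}$ and $\PP(\sigma_0>x)\PP(|\epsilon_0|\ge1)\le\PP(|X_0|>x)$.

\step{Step 2: The exponential case}
Use the norm $|x|=\sum_i\lambda^i|x_i|$ with $\lambda>1$ close to $1$. Then $\|A_t\|\le\theta$ surely. By Jensen's inequality, $W_k$ and $\Xi$ have exponential moments of every order, bounded uniformly in $k$ and $t$. Furthermore, $|H_t-H^{(k)}_t|\le C\theta^{t-k}w$, and $|H_t|$ and $|H_t^{(k)}|$ are at most $w+|\Xi|$. The mean value theorem gives the claims with $Y_k=e^w+|X_k|+|X_k^{(k)}|$.
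\end{proof}

By H\"older's inequality, the lemma gives, for $a\in\{1,r\}$ and $t\ge k$,
\begin{equation}\label{eq:cond}
\E_k\big[|X_t-X_t^{(k)}|\,(|X_t|+|X_t^{(k)}|)^{a-1}\big]\le C\theta^{t-k}Y_k^a .
\end{equation}

For an integrable function $G$ of $X_1,\dots,X_n$, put
\[
\Delta_kG=\E_k[G-G^{(k)}],\qquad P_kG=\E[\Delta_kG|\F_k].
\]
Then $P_0G=\E[G|\F_0]-\E G$, and $P_kG=\E[G|\F_k]-\E[G|\F_{k-1}]$ for $k\ge1$. Given $\F_{k-1}$ (unconditionally if $k=0$), $\Delta_kG$ is the difference of two independent copies of $P_kG$. Hence, for square-integrable $G_1,G_2$,
\begin{equation}\label{eq:cov}
\Cov(G_1,G_2)=\sum_{k=0}^n\E[P_kG_1\,P_kG_2]=\frac12\sum_{k=0}^n\E[\Delta_kG_1\,\Delta_kG_2].
\end{equation}

For a function $\phi$, define
\[
\omega_{j,\nu}(\phi)=\max_{k\in\{0,1\}}\big\|\phi(X_{k+j})-\phi(X^{(k)}_{k+j})\big\|_\nu,\qquad
\Theta_\nu(\phi)=\sum_{j\ge0}\omega_{j,\nu}(\phi).
\]
By stationarity $n\|P_k\bar\phi_n\|_\nu\le\Theta_\nu(\phi)$ for all $k$. Burkholder's inequality therefore gives
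\begin{equation}\label{eq:burk}
\|\bar\phi_n-\E\phi(X_0)\|_\nu\le C_\nu n^{-1/2}\Theta_\nu(\phi),\qquad\nu\ge2 .
\end{equation}
Call $\phi$ \emph{regular} if $\omega_{j,2}(\phi)\le C\theta^j$ for all $j$. By Lemma~\ref{lem:contr}, Lipschitz functions are regular. Also $\omega_{j,a}(\gamma)\le C\theta^j$ whenever $a\ge1$ and $\E|X_0|^{ra}<\infty$. Regular functions have three properties that we use repeatedly.
\begin{itemize}
\item If $\phi$ is also bounded, then $\Theta_\nu(\phi)<\infty$ for all $\nu$.
\item The sequence $n(\bar\phi_n-\E\phi(X_0))^2$ is uniformly integrable. Indeed, let $\phi_K$ be $\phi$ clipped at $\pm K$. Then $\Theta_4(\phi_K)<\infty$, and $\Theta_2(\phi-\phi_K)\to0$ as $K\to\infty$ by dominated convergence. Now apply \eqref{eq:burk}.
\item For regular $\phi,\psi$ and $j\ge1$, $|\Cov(\phi(X_0),\psi(X_j))|\le\|\phi(X_0)\|_2\,\omega_{j,2}(\psi)$. So $\Gamma(\phi,\psi)$ converges absolutely and is the limit of $n\Cov(\bar\phi_n,\bar\psi_n)$.
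\end{itemize}
We quote two published results. If $\Theta_2(\phi)<\infty$, then $\sqrt n(\bar\phi_n-\E\phi(X_0))$ converges in law to $\mathcal N(0,\Gamma(\phi,\phi))$ \cite{Hannan73,Wu05}. If $s>2$ and $\omega_{j,s}(\phi)\le C\theta^j$, then by \cite[Theorem 2]{WW16} (see also \cite{LXW13})
\begin{equation}\label{eq:nagaev}
\PP\big(|\bar\phi_n-\E\phi(X_0)|>y\big)\le Cn^{1-s}y^{-s}+Ce^{-cny^2},\qquad y>0.
\end{equation}

\subsection{Risk measure estimators}

\begin{lemma}\label{lem:quant}
Let $q=q(p)$ be a quantile involved and $F_n$ the empirical distribution function.
\begin{enumerate}
\item[(a)] If $y\ge0$ and $\phi$ is constant on each of $(-\infty,q-y)$ and $(q+y,\infty)$, then $\PP(\phi(X_t)\ne\phi(X_t^{(k)}))\le C(y+\theta^{t-k})$ for $t\ge k$. In particular $\one_{(q,\infty)}$ is regular.
\item[(b)] There is $y_0>0$ such that $\PP(|X_{(j)}-q|>y)\le C_\nu(\sqrt n\,y)^{-\nu}$ for all $\nu\ge2$, $0<y\le y_0$ and $|j-np|\le\sqrt n$.
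\item[(c)] $X_{(\lceil np\rceil)}-q=(p-F_n(q))/F'(q)+o_P(n^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (D), $\PP(|X_0-q|\le z)\le Cz$ for all $z>0$. The probability in question is therefore at most
\[
\PP(|X_t-q|\le y+z)+\PP(|X_t-X_t^{(k)}|>z)\le C(y+z+\theta^{t-k}/z).
\]
Take $z=\theta^{(t-k)/2}$.

Suppose in addition that $\phi$ has values in $[0,1]$ and is $K/y$-Lipschitz. Then
\begin{equation}\label{eq:ramp}
\omega_{j,\nu}(\phi)^\nu\le C\min(y+\theta^j,K\theta^j/y)\le C_K\theta^{j/2},\quad\text{uniformly in }y .
\end{equation}

(b) Let $\phi$ be the ramp rising from $0$ at $q+y/2$ to $1$ at $q+y$. If $X_{(j)}>q+y$, then $\bar\phi_n\ge1-p-n^{-1/2}$. On the other hand, $\E\phi(X_0)\le1-p-cy$ for small $y$. If $\sqrt n\,y\ge2/c$, apply Markov's inequality with \eqref{eq:burk} and \eqref{eq:ramp}. Otherwise the bound is trivial. The lower deviation is treated in the same way.

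(c) We follow the idea of \cite{Ghosh71}. Fix a real $x$ and $\varepsilon>0$. Enclose $\one_{(q+x/\sqrt n,\infty)}$ between the two adjacent ramps $\phi_n^\pm$ of width $\varepsilon/\sqrt n$. By (a), \eqref{eq:ramp} and dominated convergence, $\Theta_2(\phi_n^\pm-\one_{(q,\infty)})\to0$. Using \eqref{eq:burk} and (D), and then letting $\varepsilon\to0$, we get
\[
\sqrt n\big(F_n(q+x/\sqrt n)-F_n(q)\big)\overset{P}{\to}xF'(q).
\]
By monotonicity this holds uniformly for bounded $x$. The sequence $x_n=\sqrt n(p-F_n(q))/F'(q)$ is tight. Insert $x=x_n\pm\varepsilon$, and use that $X_{(\lceil np\rceil)}\le z$ if and only if $F_n(z)\ge p$.
\end{proof}

In particular, $f$ is regular for both types. Let $\Omega_n$ be the event that, for each level $p$ involved, $|X_{(\lceil np\rceil)}-q(p)|\le n^{-1/4}$. By (b), $\one_{\Omega_n^c}$ is negligible. It stays negligible when multiplied by a variable bounded by $C+C\log(1+\sum_{t=1}^n|X_t|)$, such as $R_n$.

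\begin{lemma}\label{lem:risk}
Let $T_n=\bar f_n-\E f(X_0)$ and $e_n=R_n-\ell(\zeta)-T_n/\zeta$. Then $\|e_n\|_2=o(n^{-1/2})$. For type E, if $2<s\le3$ and $\E|X_0|^s<\infty$, then $\|e_n\|_2=O(n^{(1-s)/2})$.
\end{lemma}

\begin{proof}
For type Q, $\sqrt n\,e_n\to0$ in probability by Lemma~\ref{lem:quant}(c). As $\ell$ is Lipschitz, $\sqrt n\,e_n$ is bounded in $L^4$ by Lemma~\ref{lem:quant}(b), the preceding observation and \eqref{eq:burk}. The claim follows.

For type E, write $q=q(p)$. The convex function $\Phi(x)=x+k_n^{-1}\sum_t(X_t-x)^+$ attains its minimum $\hat\zeta_n$ at $X_{(\lceil np\rceil)}$, as in \cite{RU02}. Its right derivative at $q$ is $1-n(1-F_n(q))/k_n$. Thus
\[
0\le\Phi(q)-\hat\zeta_n\le|X_{(\lceil np\rceil)}-q|\;\big|1-n(1-F_n(q))/k_n\big|.
\]
On $\Omega_n$ both factors are $O(n^{-1/2})$ in $L^4$. Also $\|\Phi(q)-\zeta-T_n\|_2=O(1/n)$. Hence $\|R_n-\ell(\zeta+T_n)\|_2=O(1/n)$. Finally,
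\[
|\ell(\zeta+T_n)-\ell(\zeta)-T_n/\zeta|^2\le C\min(T_n^4,T_n^2).
\]
The mean of the right side is $o(1/n)$, because $nT_n^2$ is uniformly integrable. Under the additional moment condition, integrating \eqref{eq:nagaev} against $\min(y^3,y)\,dy$ bounds it by $C(n^{1-s}+n^{-2})$.
\end{proof}

\subsection{Dispersion measure estimators}

Put $S_n=\bar\gamma_n$, $h(x)=\max(x,m/2)^{1/r}$ and $U_n=h(S_n)$. The function $h$ is Lipschitz and non-decreasing, with $h'(m)=m^{1/r-1}/r$. Let $\gamma_K=\min(\gamma,K)$.

\begin{lemma}\label{lem:disp}
(a) The difference $U_n-S_n^{1/r}$ is negligible, $\Var(U_n)\to0$, and
\[
\|V_n-U_n+h'(m)\,rb\,\bar X_n\|_2=o(n^{-1/2}).
\]
(b) If $a\ge1$ and $\E|X_0|^{ra}<\infty$, then $\max_{0\le k\le n}n\|P_k(U_n-h'(m)S_n)\|_a\to0$.
\end{lemma}

\begin{proof}
(a) We have $|U_n-S_n^{1/r}|\le C\one_{\{S_n<m/2\}}$. This is negligible by \eqref{eq:burk}, applied to a $\gamma_K$ with mean larger than $m/2$. Next, $U_n\to m^{1/r}$ a.s., and $U_n^2\le C+n^{-1}\sum_t|X_t|^{\max(r,2)}$ is uniformly integrable. So $\Var(U_n)\to0$.

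The function $\psi_n(x)=(n^{-1}\sum_t|X_t-x|^r)^{1/r}$ is convex and $1$-Lipschitz. By the ergodic theorem it converges pointwise a.s.\ to $\psi(x)=\|X_0-x\|_r$. By (M), $\psi$ is differentiable at $0$, with $\psi'(0)=-h'(m)rb$. Since the slopes of a convex function are monotone and $\bar X_n\to0$,
\[
V_n-S_n^{1/r}=\psi_n(\bar X_n)-\psi_n(0)=(\psi'(0)+z_n)\bar X_n,
\]
where $|z_n|\le2$ and $z_n\to0$ a.s. As $n\bar X_n^2$ is uniformly integrable, $\|z_n\bar X_n\|_2=o(n^{-1/2})$.

(b) We have
\[
|h(x)-h(y)-h'(m)(x-y)|\le C\min(1,|x-m|+|y-m|)\,|x-y|.
\]
Take $x=S_n$ and $y=S_n^{(k)}$. These have the same law, so the minimum tends to zero in probability, uniformly in $k$. Moreover $n|S_n-S_n^{(k)}|\le\sum_{t\ge k}|\gamma(X_t)-\gamma(X_t^{(k)})|$. This sum is in $L^a$ and has the same law for all $k\ge1$. The claim follows by uniform integrability.
\end{proof}

\section{Proofs of Section~\ref{sec:results}}\label{app:B}

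\subsection{General augmented GARCH models}

Part (ii) of Theorem~\ref{thm:limit} requires that serial dependence cannot cancel an infinite variance of $|X_0|^r$. We prove this first.

\begin{lemma}\label{lem:inf}
If $\E|X_0|^{2r}=\infty$, then $n\Var(U_n)\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:cond}, the series $\Psi_k=\sum_{t>k}(\E[\gamma(X_t)|\F_k]-m)$ converges in $L^1$. The variables
\[
Z_k=\gamma(X_k)-m+\Psi_k-\Psi_{k-1}=\sum_{t\ge k}\big(\E[\gamma(X_t)|\F_k]-\E[\gamma(X_t)|\F_{k-1}]\big)
\]
are stationary martingale differences. By Lemma~\ref{lem:disp}(b) with $a=1$, $\|nP_kU_n-h'(m)Z_k\|_1\to0$ uniformly in $1\le k\le n/2$. So \eqref{eq:cov} gives, for every $K$,
\[
\liminf_n\,n\Var(U_n)\ge\tfrac12\E\min\big(h'(m)^2Z_1^2,K\big).
\]
It remains to show that $\E Z_1^2<\infty$ implies $\E|X_0|^{2r}<\infty$.

Each term of $\Psi_0$ is at least $-m$. With \eqref{eq:cond}, its negative part therefore satisfies
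\[
\Psi_0^-\le\sum_{t\ge1}\min\big(m,C\theta^t\E[Y_0^r|\F_0]\big)\le C\log\big(2+\E[Y_0^r|\F_0]\big),
\]
so $\Psi_0^-\in L^2$. Let $\varphi_K(x)$ equal $x^2$ for $|x|\le K$ and $2K|x|-K^2$ otherwise. Then $\varphi_K(x+z)\le\varphi_K(x)+\varphi_K'(x)z+z^2$. Put $y=\gamma(X_1)-m$, so that $y\ge-m$ and $\Psi_1+y=\Psi_0+Z_1$. Since $\E[Z_1|\F_0]=0$, stationarity gives
\[
\E\big[\varphi_K(\Psi_1+y)-\varphi_K(\Psi_1)\big]\le\E Z_1^2 .
\]
The integrand is at least $-2m|\Psi_1|$ if $y\le0$, and at least $-(\Psi_1^-)^2$ if $y>0$. Fatou's lemma, as $K\to\infty$, yields $\E[y^2+2\Psi_1y]\le\E Z_1^2$. Finally $y^2+2\Psi_1y\ge y^2/2-2(\Psi_1^-)^2-2m|\Psi_1|$. Hence $\E y^2<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We linearize the log-ratio and then treat the two regimes.

\step{Step 1: The log-ratio}
In the analogue of $T_n$ for the second window, replace all $\epsilon_t$ with $t\le n$ by $\epsilon_t'$. This changes it by at most $\Theta_2(f)/n$ in $L^2$. The result $T_n^*$ has the law of $T_n$ and is independent of $\F_n$. By Lemma~\ref{lem:risk},
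\begin{equation}\label{eq:L}
\|L_n-(T_n^*-T_n)/\zeta\|_2=o(n^{-1/2}).
\end{equation}
Thus $n\Var(L_n)\to2\Gamma_{11}/\zeta^2$.

\step{Step 2: Finite $2r$-th moment}
Now $\gamma$ and $\gamma_*$ are regular, so $n(S_n-m)^2$ is uniformly integrable. Put $G_n=S_n-m-rb\bar X_n$, the centred sample mean of $\gamma_*$. As $h$ is Lipschitz and differentiable at $m$, Lemma~\ref{lem:disp}(a) gives
\[
\|V_n-m^{1/r}-h'(m)G_n\|_2=o(n^{-1/2}).
\]
Taking $r$-th powers, $\hat m_n-m=G_n+o_P(n^{-1/2})$. This also holds in $L^2$. Indeed, $|V_n-S_n^{1/r}|\le|\bar X_n|\le S_n^{1/r}$, so that
\[
|\hat m_n-S_n|\le C|\bar X_n|S_n^{1-1/r}\le C(|\bar X_n|+|S_n-m|),
\]
as one sees by distinguishing $S_n\le2m$ from $S_n>2m$. Hence $n(\hat m_n-m)^2$ is uniformly integrable.

By the CLT and the Cram\'er--Wold device, $\sqrt n(T_n,G_n)$ is asymptotically normal, and its covariance matrix converges to $(\Gamma_{ij})$. It is independent of $T_n^*$. Together with \eqref{eq:L}, this proves (i).

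\step{Step 3: Infinite $2r$-th moment}
Let $v_n=\sd(U_n)$. We know that $\sqrt n\,v_n\to\infty$ and $\|V_n-U_n\|_2=O(n^{-1/2})$. Hence $\sd(V_n)\sim v_n$ and, by \eqref{eq:L},
\[
\Cov(L_n,V_n)=-\Cov(T_n,U_n)/\zeta+o(n^{-1/2}v_n).
\]
The variable $n|P_kT_n|$ is bounded by a conditional expectation of $\sum_{t\ge k}|f(X_t)-f(X_t^{(k)})|$. This sum is in $L^2$ and has the same law for all $k\ge1$. Therefore
\[
\varepsilon_K=\sup_{n,k}\big\|nP_kT_n\one_{\{n|P_kT_n|>K\}}\big\|_2\to0\qquad(K\to\infty).
\]
Also $n\|P_kU_n\|_1\le C\Theta_1(\gamma)$. By \eqref{eq:cov} and the Cauchy--Schwarz inequality,
\[
|\Cov(T_n,U_n)|\le\frac Kn\sum_{k=0}^n\|P_kU_n\|_1+\frac{\varepsilon_K}n\sum_{k=0}^n\|P_kU_n\|_2\le\frac{CK}n+C\varepsilon_Kn^{-1/2}v_n .
\]
Divide by $n^{-1/2}v_n$, let $n\to\infty$ and then $K\to\infty$. This gives $\rho_n\to0$ if $\Gamma_{11}>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
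The function $\gamma_*$ is bounded below, and $\gamma_*(x)\ge cx^r$ for large $x$. For $r=1$ this uses $|b|<1$, which holds because $X_0$ is centred and non-degenerate. Put $\bar F(x)=\PP(X_0>x)$ and $a_j(x)=\Cov(\one_{\{X_0>x\}},\gamma_*(X_j))$. Then $a_j(x)\ge-C\bar F(x)$ for all $j$, and $a_0(x)\ge\bar F(x)(cx^r-m)$ for large $x$.

Since $F$ is Lipschitz, the proof of Lemma~\ref{lem:quant}(a) works uniformly in the threshold. So $|a_j(x)|\le C\theta^{|j|}$ uniformly in $x$, and
\[
\sum_ja_j(x)^-\le C\sum_j\min(\bar F(x),\theta^{|j|})\le C\bar F(x)\big(1+|\log\bar F(x)|\big).
\]
By the tail assumption, $\sum_ja_j(x)>0$ for all $x$ above some $x_0>0$. For type Q, $\Gamma_{12}$ is a positive combination of such sums. For type E, $\Gamma_{12}=(1-p)^{-1}\int_{q(p)}^\infty\sum_ja_j(x)\,dx$. The sum and the integral can be exchanged because the displayed bound is integrable at infinity.

Thus $\Gamma_{12}>0$ and $\zeta>0$. Since $\Gamma_{11}\Gamma_{22}\ge\Gamma_{12}^2$, Theorem~\ref{thm:limit}(i) applies.
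\end{proof}

\subsection{Models with monotone volatility}

From now on we assume (S) and that the quantiles involved are positive. Write $\epsilon_t=\tau_t|\epsilon_t|$, where the $\tau_t$ are fair signs independent of the moduli. If $\epsilon_0$ has an atom at $0$, we regard the pair $(\tau_t,|\epsilon_t|)$ as the innovation.

By (S), each term of \eqref{eq:series} is non-decreasing in all signs and moduli. So are $\sigma_t$, $|X_t|$ and $X_t^+$. Independent variables are associated, and association is preserved by non-decreasing maps and by limits in law \cite{EPW67}. Call a variable \emph{increasing} if it is a non-decreasing function of finitely many of the $|X_t|$ and $X_t^+$. Then
\begin{equation}\label{eq:harris}
\Cov(G_1,G_2)\ge0\quad\text{for increasing, square-integrable }G_1,G_2 .
\end{equation}

The remainder $e_n$ of a sample quantile is not small enough to be discarded when $V_n$ has heavy tails. The next lemma replaces the linearization by a bound on the effect of each innovation.

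\begin{lemma}\label{lem:infl}
Let $\nu\ge2$, and for type E suppose that $\E|X_0|^\nu<\infty$. Then
\[
\|P_kR_n\|_\nu\le\frac{C}{\sqrt{n(n-k+1)}},\qquad0\le k\le n .
\]
In particular, $\|P_0R_n\|_2=O(1/n)$ and $\sum_{k=0}^n\|P_kR_n\|_\nu=O(1)$.
\end{lemma}

\begin{proof}
For type E, $|\hat\zeta_n-\hat\zeta_n^{(k)}|\le k_n^{-1}\sum_t|X_t-X_t^{(k)}|$, and Lemma~\ref{lem:contr} gives the bound $C/n$.

For type Q, fix a quantile involved, $q=q(p)$. Let $\pi$ be the projection onto the interval $I_n=[q-n^{-1/4},q+n^{-1/4}]$, and put $\xi_j=\pi(X_{(j)})$. Projecting the sample quantiles in this way changes $R_n$ only on $\Omega_n^c$, hence negligibly. As $\ell$ is Lipschitz, it suffices to prove the bound for $\xi_{\lceil np\rceil}$. By Lemma~\ref{lem:quant}(b), $\|\xi_j-q\|_\nu\le C_\nu n^{-1/2}$ for all $\nu$ and $|j-np|\le\sqrt n$.

\step{Step 1: Conditional spacings}
Let $D_j=\xi_{j+1}-\xi_j$ with $|j-np|\le\sqrt n-1$. We claim that, for every $\nu$,
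\begin{equation}\label{eq:spacing}
\big\|\E[D_j|\F_u]\big\|_\nu\le\frac{C_\nu}{\sqrt{n(n-u+1)}},\qquad0\le u\le n .
\end{equation}
This is clear for $u=n$, so let $u<n$. Fix $x_1>q$ with $\PP(X_0>x_1)>0$. Then $I_n\subset(0,x_1)$ for large $n$. By symmetry there is a Lipschitz function $\phi$ with values in $[0,1]$, vanishing on $[-x_1,\infty)$, such that $c_0=\E\phi(X_0)>0$.

Let $\xi_{j,t}$ be $\xi_j$ recomputed with $\tau_t$ set to $+1$. No value $\pi(X_i)=\pi(X_i^+)$ decreases under this change. If $X_t<-x_1$, then $\pi(X_t)$ moves from the left end of $I_n$ to its right end, so that $\xi_{j,t}\ge\xi_{j+1}$. In all cases,
\[
\xi_{j,t}-\xi_j\ge\phi(X_t)D_j .
\]
For $u<t\le n$, integrating out $\tau_t$ shows that $\E[\xi_{j,t}-\xi_j|\F_u]=\E[\tau_t(\xi_j-q)|\F_u]$. Summing over these $t$, we obtain
\[
c_0(n-u)\,\E[D_j|\F_u]\le\E\Big[(\xi_j-q)\sum_{t=u+1}^n\tau_t-D_j\sum_{t=u+1}^n(\phi(X_t)-c_0)\,\Big|\,\F_u\Big].
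\]
In $L^{2\nu}$, both sums are $O(\sqrt{n-u})$, while $\xi_j-q$ and $D_j$ are $O(n^{-1/2})$. This proves \eqref{eq:spacing}.

\step{Step 2: Effect of one replacement}
Now let $j=\lceil np\rceil$ and $N=\lceil\log^2n\rceil$. The event $\mathcal B_t=\{\pi(X_t)\ne\pi(X_t^{(k)})\}$ belongs to $\G_t$. By Lemma~\ref{lem:quant}(a), $\PP(\mathcal B_t)\le C(n^{-1/4}+\theta^{t-k})$.

First replace $\pi(X_t)$ by $\pi(X_t^{(k)})$ for $t\le k+N$ only. If $t$ is the last of these indices at which $\mathcal B_t$ occurs, at most $t-k+1$ entries change. The new $j$-th order statistic then lies between $\xi_{j-(t-k+1)}$ and $\xi_{j+(t-k+1)}$. Next replace the remaining entries. With $t$ ranging over $\{1,\dots,n\}$, we get
\[
|\xi_j-\xi_j^{(k)}|\le\sum_{k\le t\le k+N}\one_{\mathcal B_t}\sum_{|i-j|\le t-k+1}D_i+\sum_{t>k+N}|\pi(X_t)-\pi(X_t^{(k)})| .
\]
The terms of the last sum are bounded and have mean $O(\theta^{t-k})$. So this sum is negligible, uniformly in $k$. In the first sum we condition on $\G_t$ and use $\E_tD_i=\E[D_i|\F_t]$:
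\[
\big\|\E[\one_{\mathcal B_t}D_i|\F_k]\big\|_\nu\le\PP(\mathcal B_t)^{1/(2\nu)}\,\big\|\E[D_i|\F_t]\big\|_{2\nu}.
\]
Since $n-k+1\le(n-t+1)(t-k+1)$, \eqref{eq:spacing} shows that the first sum contributes to $\|P_k\xi_j\|_\nu$ at most
\[
\frac C{\sqrt{n(n-k+1)}}\sum_{i=0}^N(i+1)^{3/2}(n^{-1/4}+\theta^i)^{1/(2\nu)} .
\]
The last sum is bounded in $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
By symmetry $b=0$, so $\gamma_*=\gamma$.

\step{Step 1: Positivity of $\Gamma$}
The variables $f(X_t)$, $\gamma_K(X_t)$ and $(\gamma_{K'}-\gamma_K)(X_t)$, for $K'>K$, are increasing. By \eqref{eq:harris}, $\Cov(f(X_0),\gamma_K(X_j))$ is non-negative and non-decreasing in $K$. Monotone convergence shows that the terms of $\Gamma_{12}$ are non-negative and that $\Gamma(f,\gamma_K)\uparrow\Gamma_{12}$.

The term $j=0$ equals $\frac12\Cov(f(|X_0|),|X_0|^r)$. It is positive, because $f$ is non-decreasing and $f(|X_0|)$ is not constant by (D). Likewise $\Gamma_{11}\ge\Var f(X_0)>0$, and $\Gamma_{22}\ge\Var|X_0|^r>0$ when $\E|X_0|^{2r}<\infty$. Theorem~\ref{thm:limit} now gives the statement on $\lim_n\rho_n$.

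\step{Step 2: Reduction to one window}
By stationarity and Lemmas~\ref{lem:infl} and~\ref{lem:disp}(a),
\[
|\Cov(R_n',U_n)|\le\|P_0R_n\|_2\,\sd(U_n)=o(1/n).
\]
Also $\|V_n-U_n\|_2=o(n^{-1/2})$ and $\sd(L_n)=O(n^{-1/2})$. Hence
\begin{equation}\label{eq:one}
n\Cov(L_n,V_n)=-n\Cov(R_n,U_n)+o(1).
\end{equation}

\step{Step 3: Lower bound}
Let $R_n^+$ be $R_n$ computed from $X_1^+,\dots,X_n^+$. It is increasing and equals $R_n$ on $\Omega_n$, so $R_n-R_n^+$ is negligible.

Fix $K$ and $\varepsilon\in(0,m/2)$, and put $\lambda=h'(m+\varepsilon)$. Let $\chi(x,y)$ be $x$ clipped at $\pm(\varepsilon-|x|-|y|)^+$. This function is $1$-Lipschitz in each variable and equals $x$ near the origin. It vanishes outside the set $|x|+|y|<\varepsilon$, on which $h'(m+x+y)\ge\lambda$. Therefore $h(m+x+y)-\lambda\chi(x,y)$ is non-decreasing in $x$ and in $y$.

Let $x_n=n^{-1}\sum_t\gamma_K(X_t)-\E\gamma_K(X_0)$ and $y_n=S_n-m-x_n$. Both are increasing, and hence so is $U_n-\lambda\chi(x_n,y_n)$. By \eqref{eq:harris},
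\[
\Cov(R_n^+,U_n)\ge\lambda\Cov\big(R_n^+,\chi(x_n,y_n)\big).
\]
We have $|\chi(x_n,y_n)|\le|x_n|$, and $\chi(x_n,y_n)=x_n$ with probability tending to one. As $nx_n^2$ is uniformly integrable, $\|\chi(x_n,y_n)-x_n\|_2=o(n^{-1/2})$. Moreover $n\Cov(R_n,x_n)\to\Gamma(f,\gamma_K)/\zeta$ by Lemma~\ref{lem:risk}. Thus
\[
\liminf_n\,n\Cov(R_n,U_n)\ge\lambda\,\Gamma(f,\gamma_K)/\zeta .
\]
Let $\varepsilon\to0$ and $K\to\infty$. With \eqref{eq:one}, this proves \eqref{eq:sign}.

\step{Step 4: Upper bound}
Under the assumption of (ii), take the conjugate exponents $a=s/r$ and $\nu=s/(s-r)$. For type E this gives $\nu=r+1$. So $\sum_k\|P_kR_n\|_\nu=O(1)$ for both types, by Lemma~\ref{lem:infl}. By Lemma~\ref{lem:disp}(b),
\[
\max_k\,n\|P_k(U_n-h'(m)x_n)\|_a\le h'(m)\Theta_a(\gamma-\gamma_K)+o(1).
\]
Hence \eqref{eq:cov} and H\"older's inequality give
\[
\limsup_n\,n\Cov(R_n,U_n)\le h'(m)\Gamma(f,\gamma_K)/\zeta+C\,\Theta_a(\gamma-\gamma_K),
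\]
with $C$ independent of $K$. The right side is finite, so $\Gamma_{12}<\infty$ by Step 3. As $K\to\infty$, $\Theta_a(\gamma-\gamma_K)\to0$ by dominated convergence. This proves (ii).
\end{proof}

\subsection{Heavy tails}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The assumptions force $r>1$. Put $u=n^{1/r}$. Integrating the tail shows that $M_n(a)$ has order $1$, $\log n$ or $u^{a-\kappa}$, according as $a<\kappa$, $a=\kappa$ or $a>\kappa$. This gives the table. In view of \eqref{eq:one}, Lemma~\ref{lem:disp}(a) and $\Var(L_n)\asymp1/n$, it suffices to prove
\begin{equation}\label{eq:goal}
n\Var(U_n)\asymp M_n(2r),\qquad
n\Cov(R_n,U_n)\asymp\begin{cases}1&\text{for type Q},\\M_n(r+1)&\text{for type E}.\end{cases}
\end{equation}
Theorem~\ref{thm:sign}(ii) gives the covariance for type Q, and for type E with $\kappa>r+1$. We are left with the variance, and with the covariance for type E and $\kappa\le r+1$. Write
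\[
Q_a=\frac1n\sum_{t=1}^n\min(X_t^+,u)^a,\qquad\text{so that}\quad\E Q_a=\tfrac12M_n(a).
\]

\step{Step 1: Upper bounds}
We have $|h(x)-h(y)|\le C\min(|x-y|,|x-y|^{1/r})$ and
\[
|\min(x^+,u)^r-\min(y^+,u)^r|\le r|x-y|\min(|x|+|y|,u)^{r-1}.
\]
With \eqref{eq:cond} and Jensen's inequality, these give
\[
n|\Delta_kU_n|+n|\Delta_kQ_r|\le CY_k\min(Y_k,u)^{r-1}.
\]
For type E, also $n|\Delta_kT_n|\le CY_k$. Since $\PP(Y_k>x)\le Cx^{-\kappa}$ and $\kappa>2$, for $a\ge2$ we have
\[
\E[Y_k^2\min(Y_k,u)^{a-2}]\le\E\min(Y_k,u)^a+u^{a-2}\E[Y_k^2\one_{\{Y_k>u\}}]\le CM_n(a).
\]
So \eqref{eq:cov} yields
\begin{equation}\label{eq:upper}
n\Var(U_n)+n\Var(Q_r)\le CM_n(2r),\qquad n|\Cov(T_n,U_n)|\le CM_n(r+1)\quad\text{(type E)}.
\end{equation}

\step{Step 2: Leaving out one observation}
Let $\phi\ge0$ be a non-decreasing function of $x^+$ with $\phi(X_0)\in L^2$. The variable $(S_n-|X_t|^r/n)^{1/r}$ is increasing. Its difference from $S_n^{1/r}$, say $J_t\ge0$, satisfies
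\[
\frac1{rn}S_n^{1/r-1}|X_t|^r\le J_t\le\frac1nS_n^{1/r-1}|X_t|^r,
\]
because $z/r\le1-(1-z)^{1/r}\le z$ on $[0,1]$. Such products are read as $0$ when $S_n=0$. By \eqref{eq:harris}, $\Cov(\phi(X_t),S_n^{1/r})\ge\Cov(\phi(X_t),J_t)$. Summing over $t$ gives
\begin{equation}\label{eq:loo}
n\Cov(\bar\phi_n,S_n^{1/r})\ge\frac1r\,\E\Big[S_n^{1/r-1}\,\frac1n\sum_{t=1}^n\phi(X_t)|X_t|^r\Big]-\E\phi(X_0)\,\E S_n^{1/r}.
\end{equation}
Note that $\E S_n^{1/r}\le m^{1/r}$.

\step{Step 3: Lower bounds}
For large $K$, Chebyshev's inequality and \eqref{eq:upper} give $\PP(S_n>K)\le CK^{-2/r}M_n(2r)/n$. Hence
\[
\E[Q_r\one_{\{S_n>K\}}]\le m\,\PP(S_n>K)+\sd(Q_r)\,\PP(S_n>K)^{1/2}\le CK^{-1/r}M_n(2r)/n,
\]
with $C$ independent of $K$. Let $a\in\{1,r\}$. Then $Q_{a+r}\le u^aQ_r$ and $u^aM_n(2r)/n\le M_n(a+r)$. Fixing $K$ large enough, we obtain
\[
\E[S_n^{1/r-1}Q_{a+r}]\ge K^{1/r-1}\big(\tfrac12-CK^{-1/r}\big)M_n(a+r)\ge cM_n(a+r).
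\]

First apply \eqref{eq:loo} to $\phi(x)=\min(x^+,u)^r$. This gives $n\Cov(Q_r,S_n^{1/r})\ge cM_n(2r)-C$. Since $M_n(2r)\to\infty$, the Cauchy--Schwarz inequality and \eqref{eq:upper} show that $n\Var(S_n^{1/r})\ge cM_n(2r)$. As $U_n-S_n^{1/r}$ is negligible, the first part of \eqref{eq:goal} follows.

Next apply \eqref{eq:loo} to the function $f$ of type E. It satisfies $f(x)|x|^r\ge\min(x^+,u)^{r+1}-q(p)|x|^r$. Hence $n\Cov(T_n,U_n)\ge cM_n(r+1)-C$. For $\kappa\le r+1$ we have $M_n(r+1)\to\infty$, and with \eqref{eq:upper} we conclude that
\[
n\Cov(T_n,U_n)\asymp M_n(r+1).
\]

\step{Step 4: The remainder for the ES}
Let $\kappa\le r+1$, so that $\kappa<2r$ and $M_n(2r)\asymp n^{2-\kappa/r}$. For $s\in(2,3]$ with $s<\kappa$, Lemma~\ref{lem:risk} and \eqref{eq:upper} give
\[
n|\Cov(e_n,U_n)|\le Cn^{2-s/2-\kappa/(2r)}.
\]
If $\kappa>3$, take $s=3$; the bound then tends to zero because $\kappa>r$. If $\kappa\le3$, take $s$ close to $\kappa$. Since
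\[
\Big(2-\frac\kappa2-\frac\kappa{2r}\Big)-\frac{r+1-\kappa}r=\Big(1-\frac\kappa2\Big)\Big(1-\frac1r\Big)<0,
\]
the bound is $o(n^{(r+1-\kappa)/r})$. In both cases it is $o(M_n(r+1))$. As $R_n=\ell(\zeta)+T_n/\zeta+e_n$ and $\zeta>0$, this completes the proof of \eqref{eq:goal}.
\end{proof}

\end{document}
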